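# Episodic Backward Update in Stochastic Environments: An Exact Threshold and Its Removal via Compensated Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Backward Update (EBU) propagates values through a whole replayed episode, with a strength set by a diffusion factor $\beta$. Lee, Choi and Chung proved that it converges to $Q^*$ in deterministic MDPs, and stated a sufficient condition on $\beta$ for stochastic MDPs. We show that this condition is not sufficient and determine the exact one. Every finite MDP has an explicit threshold $\beta^*$ such that EBU converges to $Q^*$ under all exploring behaviors if and only if $\beta\le\beta^*$. We then remove the threshold by subtracting a zero-mean term from the replayed rewards, leaving the backward recursion unchanged. The resulting algorithm coincides with EBU in deterministic MDPs. It converges to $Q^*$ in every finite MDP for every $\beta\in[0,1]$, with statistical error of the minimax order $\tilde O\big((1-\gamma)^{-3/2}N^{-1/2}\big)$ for $N$ samples per state-action pair.

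## 1 Introduction

One-step $Q$-learning moves a delayed reward back by one transition per update. Episodic Backward Update [1] can carry it through an entire episode at once, by taking a maximum at each step of a backward pass. In a deterministic environment this is harmless, because any observed return can be obtained again. In a stochastic environment, the maximum also selects good luck.

The existing theory leaves two problems open. **(1)** The range of valid diffusion factors is unknown. Theorem 1 of [1] covers deterministic MDPs. Theorem 2 of [1] covers stochastic MDPs, but it is stated without proof and fails on a four-state example. **(2)** Lowering $\beta$ to avoid the bias also weakens the propagation that motivates the method. We would like to keep any $\beta$, including $\beta=1$, and still reach $Q^*$.

In this work, we solve both problems in the tabular setting. For **(1)**, we give a necessary and sufficient condition that compares the action gaps with the extreme luck along optimal paths. It contains Theorem 1 of [1] and replaces its Theorem 2. For **(2)**, we use the learner's own table to estimate the luck of each transition and subtract it from the reward.

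Section 3 presents the counterexample and the algorithm. Section 4 states the convergence theorems. Section 5 shows that compensation preserves multi-step propagation. The proofs are in the appendices.

## 2 Background

Let $\mathcal S$ be a finite set of nonterminal states, $\bot$ the terminal state, and $\mathcal A$ a finite set of at least two actions. Put $\mathcal X=\mathcal S\times\mathcal A$. At a pair $x=(s,a)$, the environment draws an outcome $(r,s')$, with $|r|\le1$, from a law that depends only on $x$. The MDP is *deterministic* if all these laws are point masses. Episodes start from a fixed distribution. We assume that every state is reachable and can reach $\bot$.

The discount is $\gamma\in(0,1)$, and $h=1/(1-\gamma)$. We write $\|\cdot\|$ for the sup-norm, $V_Q(s)=\max_aQ(s,a)$ and $V_Q(\bot)=0$. The Bellman operator $\mathcal TQ(x)=\mathbb E[r+\gamma V_Q(s')\mid x]$ has fixed point $Q^*$, and $V^*=V_{Q^*}$.

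A *behavior* is any rule that selects actions using the past. A *stationary behavior* is a fixed policy $\mu$ with $\mu(a|s)>0$ for all pairs.

Given a table $Q$ and an episode $(x_k,r_k,s_{k+1})_{k=1}^T$ with $x_k=(s_k,a_k)$, EBU sets $y_T=r_T$ and
$$
y_k=r_k+\gamma\max\Big\{\beta y_{k+1}+(1-\beta)Q(x_{k+1}),\ \max_{a\ne a_{k+1}}Q(s_{k+1},a)\Big\}.\tag{1}
$$
The replay memory keeps all completed episodes. At step $t$, tabular EBU draws one of them uniformly and updates
$$
Q_{t+1}(x)=Q_t(x)+\alpha_t(x)\sum_{k:\,x_k=x}\big(y_k-Q_t(x)\big).\tag{2}
$$
Here $\alpha_t(x)\ge0$ is chosen before the draw. The targets use a target table $Q_{\tau(t)}$, where $\tau(t)\le t$ and $\tau(t)\to\infty$. The *effective step size* $\bar\alpha_t(x)$ is $\alpha_t(x)$ times the number of occurrences of $x$ in the drawn episode.

Several other methods use the best return along a trajectory. Generalizable Episodic Memory [2] converges to $Q^*$ in deterministic MDPs, while in stochastic MDPs its values are bounded between $Q^*$ and the best possible return. Optimality Tightening [3] and Long-Horizon $Q$-learning [4] penalize violations of multi-step inequalities, and [4] bounds the false penalties caused by noise. Highway operators [5] maximize over expected backups, whereas (1) maximizes inside the expectation. Watkins's $Q(\lambda)$ [6] and Retrace [7] avoid the bias by cutting traces. We know of no earlier exact convergence criterion for (1).

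Our compensation is the martingale penalty from information relaxation duality [8, 9]. The closest work is by Chen, Ma, Liu and Yu [10], who iterate the dual bound in finite-horizon problems, extending [11]. They show that every dual bound satisfies the Bellman inequality, and that a function satisfying this inequality is improved by its dual bound. We borrow this two-part strategy. Related penalties are used to bound values in [12, 13]. Those methods evaluate alternative actions with a simulator or a known transition function. We have only a finite set of recorded episodes, whose empirical law is not Markov.

At $\beta=0$, the compensation is the recentering used in variance-reduced $Q$-learning [14]. Repeatedly refreshed control variates appear in policy evaluation in [15]. We take the term *luck* from [16].

## 3 Proposed Methods

### 3.1 A Motivating Example

Theorem 2 of [1] asserts convergence to $Q^*$ if, for every state $s$, optimal action $a$ and suboptimal action $a'$,
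$$
\beta\le\frac{Q^*(s,a)-Q^*(s,a')}{R_{\max}(s,a')-Q^*(s,a')}
\quad\text{and}\quad
\beta\le\frac{Q^*(s,a)-Q^*(s,a')}{r_{\rm mean}(s,a)-r_{\min}(s,a)}.\tag{3}
$$
Here $R_{\max}$ is the largest possible return, and $r_{\rm mean}$ and $r_{\min}$ are the mean and the smallest immediate reward.

Consider states $s_1,s_2,s_+,s_-$, with initial state $s_1$, and fix $0<\Delta<\gamma/2$. There are two actions.

- *Go* leads from $s_1$ to $s_2$, and from $s_2$ to $s_+$ or $s_-$ with equal probability, with reward $0$. At $s_\pm$ it ends the episode with reward $\pm1/2$.
- *Quit* ends the episode, with reward $-\Delta$ at $s_2$ and $-1$ elsewhere.

*Go* is the unique optimal action everywhere, and $Q^*(s_1,\text{go})=0$. Both denominators in (3) vanish, so (3) excludes no $\beta$.

All entries other than $(s_1,\text{go})$ converge to their correct values. In the limit, the target at $(s_2,\text{go})$ is $\pm\gamma/2$, and it reaches $s_1$ as $\gamma\max\{\pm\beta\gamma/2,-\Delta\}$. Under a stationary behavior $\mu$, the limit at $(s_1,\text{go})$ is therefore
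$$
\tfrac{\gamma}{2}\,\mu(\text{go}\mid s_2)\,\big(\beta\gamma/2-\Delta\big)^+ .
$$
This is positive whenever $\beta>2\Delta/\gamma$. The failure persists if we make the denominators positive by adding sufficiently small reward noise. Condition (3) misses the bad luck that enters through transitions.

### 3.2 Compensated Episodic Backward Update

Suppose that the memory contains every pair. Let $N(x)$ be the number of stored occurrences $x_k=x$, and let $\langle\cdot\rangle_x$ denote the average over them. A *sweep* of EBU is the map $HQ(x)=\langle y_k\rangle_x$. It results from replaying every episode once in (2), with a frozen target table and running-average step sizes. Define also
$$
\hat{\mathcal T}Q(x)=\langle r_k+\gamma V_Q(s_{k+1})\rangle_x,\qquad p(Q)=\|(\hat{\mathcal T}Q-Q)^+\|,
$$
and let $\hat Q$ be the fixed point of $\hat{\mathcal T}$.

Fix a table $Z$, called the *anchor*, and put $B=\hat{\mathcal T}Z$. According to $Z$, the luck of transition $k$ is $r_k+\gamma V_Z(s_{k+1})-B(x_k)$. Subtracting it gives the *compensated reward*
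$$
r^Z_k=B(x_k)-\gamma V_Z(s_{k+1}).\tag{4}
$$
We have $\langle r_k^Z\rangle_x=\langle r_k\rangle_x$, and $r_k^Z=r_k$ in a deterministic MDP. Let $H_Z$ be the sweep that uses $r^Z_k$ in place of $r_k$.

**Algorithm 1: Compensated EBU**

Initialize $Q$ arbitrarily and set $J=\lceil h\ln(8h^3)\rceil$. For phases $m=0,1,\dots$:

1. Add any newly completed episodes to the memory.
2. Set $Z\leftarrow Q$ and $B\leftarrow\hat{\mathcal T}Z$.
3. For $j=1,\dots,J$: set $Q\leftarrow H_ZQ$, and end the phase if $p(Q)\le\|B-Z\|/(4h^2)$.
4. (Fallback.) If all $J$ tests failed, set $Q\leftarrow B$.

The algorithm keeps a constant number of tables and no transition matrix. The fallback is a safeguard of the kind used in accelerated value iteration [17]. Theorem 3 shows that it is unnecessary under stationary behavior. An optional *lift* adds the constant $h\,p(Q)$ to the table at the end of each phase.

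## 4 Theoretical Convergence

### 4.1 The Exact Threshold for EBU

Fix a deterministic optimal policy $\pi^*$. Define the gap and the true luck by
$$
\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \xi(x,r,s')=r+\gamma V^*(s')-Q^*(x).
$$
The extreme accumulated good and bad luck are the unique solutions of
$$
U^\pm_\beta(x)=\max_{(r,s')}\Big\{\pm\xi(x,r,s')+\gamma\beta\,U_\beta^\pm\big(s',\pi^*(s')\big)\Big\}.\tag{5}
$$
The maximum is over the support of the outcome at $x$, and the last term is zero if $s'=\bot$.

Let $\mathcal S'\subseteq\mathcal S$ be the set of states that can occur as next states. Define $\beta^*$ as the largest $\beta\in[0,1]$ such that
$$
\beta\max\big\{U_\beta^+(s,a),\ U_\beta^-(s,\pi^*(s))\big\}\le\Delta(s,a)
\quad\text{for all }s\in\mathcal S',\ a\ne\pi^*(s).\tag{6}
$$

**Theorem 1.** *Run EBU, as in (1)–(2), with $\beta\in[0,1]$ in a finite MDP. Suppose that, with probability 1:*

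- *$\bar\alpha_t(x)\le1$, $\sum_t\bar\alpha_t(x)=\infty$ and $\sum_t\bar\alpha_t(x)^2<\infty$ for all $x$;*
- *all episodes terminate;*
- *$N(x)\to\infty$ for all $x$.*

*(a) If $\beta\le\beta^*$, then $Q_t\to Q^*$ with probability 1, whatever the behavior.*

*(b) If $\beta>\beta^*$, then under every stationary behavior $\mu$, $Q_t$ converges with probability 1 to a table $Q^{\beta,\mu}\ge Q^*$ that differs from $Q^*$.*

The proof is in Appendix B. Condition (6) says that good luck never pushes a suboptimal action above the optimal one, and bad luck never pushes the optimal action below another. The maximum in (1) then never selects on noise.

In a deterministic MDP, $\xi=0$ and so $\beta^*=1$. In Section 3.1, $\beta^*=2\Delta/\gamma$. More generally, suppose that $|\xi|\le\bar\xi$ and $\Delta_{\min}:=\min_{s,\,a\neq\pi^*(s)}\Delta(s,a)>0$. Then $U^\pm_\beta\le\bar\xi/(1-\gamma\beta)$, so
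$$
\beta^*\ge\min\Big\{1,\ \frac{\Delta_{\min}}{\bar\xi+\gamma\Delta_{\min}}\Big\}.
$$
This bound has no horizon factor, while the first denominator in (3) can be of order $h\bar\xi$.

### 4.2 Convergence for Every Diffusion Factor

Let $Z_m$ be the anchor of phase $m$.

**Theorem 2.** *In every finite MDP, for every $\beta\in[0,1]$, every initial table and every behavior, Algorithm 1 has the following properties, with or without the lift.*

*(a) On any fixed memory containing every pair,*
$$
\|Z_m-\hat Q\|\le3h\Big(1-\frac1{2h}\Big)^m\|Z_0-\hat Q\|.
$$

*(b) If the memory grows and $N(x)\to\infty$ for all $x$, then $Z_m\to Q^*$ with probability 1.*

*(c) Let $\zeta\in(0,1)$, $N=\min_xN(x)$ and $\iota=\ln(8|\mathcal X|N^2/\zeta)$. With probability at least $1-\zeta$, whenever $N\ge16h^2|\mathcal S|\iota$, the limit in (a) satisfies*
$$
\|\hat Q-Q^*\|\le8\sqrt{h^3\iota/N}.
$$

The proof is in Appendix C. The rate in (c) is the known rate of the empirical MDP. Up to logarithms, its dependence on $h$ and $N$ cannot be improved even with a generative model [18]. The new point is that the recursion (1) reaches this estimator for every $\beta$.

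The next theorem shows that the backward sweeps achieve this without the fallback. For a stationary behavior, let $\nu$ be the smallest expected number of visits to a pair in one episode. Let $\ell$ be the largest expected episode length over all starting pairs.

**Theorem 3.** *Let $\beta\in[0,1]$.*

*(a) In a deterministic MDP, the fallback is never executed. Without the lift, Algorithm 1 performs exactly the sweeps of EBU.*

*(b) Let the memory consist of $n$ episodes of a stationary behavior, where*
$$
n\ge C\,\frac{\ell^2|\mathcal X|^3h^8}{\nu^2}\ln\frac{\ell|\mathcal X|h}{\nu\zeta}
$$
*for a universal constant $C$. With probability at least $1-\zeta$, the memory contains every pair and no anchor triggers the fallback. With the lift, each phase after the first then has one sweep, so $O(h\log(2h/\epsilon))$ sweeps reduce the distance to $\hat Q$ by a factor $\epsilon$.*

*(c) Suppose that the memory grows without bound, that a policy is chosen before each episode, and that all but finitely many episodes use a fixed stationary behavior $\mu$. Then $Z_m\to Q^*$ with probability 1 even if the fallback is deleted.*

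The proof is in Appendix D. A sup-norm contraction argument cannot work here, because a poor anchor can multiply the error by a factor of order $\beta h$ (Appendix E). The proof uses the form of the error instead. Whatever the anchor, the sweeps lead to a table that nearly dominates its own Bellman backup. When such a table becomes the anchor, the compensated episodes leave almost no luck for the maximum to exploit.

## 5 The Diffusion Factor after Compensation

Sending $\beta$ to zero would also remove the bias, but it would return us to one-step propagation. Compensation keeps the multi-step rate.

Let $H_Z^\mu$ be the infinite-memory version of $H_Z$ under a stationary behavior $\mu$. That is, $B=\mathcal TZ$, and $H^\mu_ZQ(x)$ is the expected target of an episode started at $x$. Put
$$
\mu_*=\min_s\mu(\pi^*(s)\mid s),\qquad\kappa=\frac{\gamma(1-\beta\mu_*)}{1-\gamma\beta\mu_*}.
$$

**Proposition 1.** *For all tables $Z$ and $Q$,*
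$$
\|(Q^*-H_Z^\mu Q)^+\|\le\kappa\|(Q^*-Q)^+\|.
$$
*If $\Delta_{\min}>0$ and both $Z$ and $Q$ are within $\Delta_{\min}/(6h)$ of $Q^*$, then $\|H_Z^\mu Q-Q^*\|\le\kappa\|Q-Q^*\|$.*

The proof is in Appendix E. At $\beta=0$, the factor is $\kappa=\gamma$. At $\beta=1$ with $\mu_*\ge\gamma$, it is below $1/2$. The first bound holds even when the optimal actions are not greedy for $Q$, which is where Watkins's method cuts its trace.

## 6 Conclusion

We determined exactly when tabular EBU converges to $Q^*$, and showed that compensated rewards extend convergence to all finite MDPs and all diffusion factors. Our results are tabular, and we report no experiments. Algorithm 1 makes full passes over a memory that discards nothing, and we have not optimized the sample thresholds in Theorems 2(c) and 3(b). We do not know whether the fallback can be deleted when the behavior keeps changing.

## Appendix A  The backward recursion

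For a table $Q$ and an episode with arbitrary real rewards, put
$$
e_k=y_k-Q(x_k),\qquad\delta_k=r_k+\gamma V_Q(s_{k+1})-Q(x_k),\qquad c(s,a)=Q(s,a)-\max_{a'\neq a}Q(s,a').
$$
Let $\phi_c(v)=(c+v)^+-c^+$. Then (1) becomes
$$
e_k=\delta_k+\gamma\,\phi_{c(x_{k+1})}(\beta e_{k+1}).\tag{7}
$$
Throughout, terms involving $x_{T+1}$ are zero. As a function of $v$, $\phi_c$ is convex, nondecreasing and 1-Lipschitz, with $\phi_c(0)=0$. It is also 1-Lipschitz in $c$.

**Lemma 1.** *On every episode:*

*(i) $y_k(Q)-y_k(Q')\le\gamma\|(Q-Q')^+\|$.*

*(ii) $|e_k|\le h\max_i|\delta_i|$. If all $\delta_i\le0$, then $e_k\le\delta_k$. If all $\delta_i\ge0$, then $e_k\ge\delta_k$.*

*Proof.* Let $w=\|(Q-Q')^+\|$. The difference in (i) is zero at $k=T$. If it is at most $\gamma w$ at $k+1$, then both arguments of the maximum in (1) increase by at most $w$, which gives (i) at $k$.

Part (ii) follows from (7) by backward induction, since $\phi_c(v)$ lies between $0$ and $v$. ∎

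By (i), the operators $H$, $H_Z$ and their infinite-memory versions are monotone $\gamma$-contractions. For deterministic MDPs, the contraction property was proved in [1].

## Appendix B  Proof of Theorem 1

Let $H_t$ be the sweep for the memory at step $t$, acting as the identity on pairs not yet stored.

**Lemma 2.** *Under the conditions of Theorem 1, if a fixed table $Q^\circ$ satisfies $H_tQ^\circ\to Q^\circ$ almost surely, then $Q_t\to Q^\circ$ almost surely.*

*Proof.* Let $K=\max\{h,\|Q_0\|\}$. A table bounded by $K$ gives targets bounded by $1+\gamma K\le K$, and (2) is a convex combination. Hence $\|Q_t\|\le K$ for all $t$.

Fix $x$. Put $E_t=Q_t-Q^\circ$, $\bar\alpha_t=\bar\alpha_t(x)$ and
$$
M_t=\alpha_t(x)\sum_{k:\,x_k=x}\big(y_k(Q^\circ)-H_tQ^\circ(x)\big).
$$
By Lemma 1(i),
$$
E_{t+1}(x)=(1-\bar\alpha_t)E_t(x)+\bar\alpha_tG_t+M_t,\qquad |G_t|\le\gamma\|E_{\tau(t)}\|+\|H_tQ^\circ-Q^\circ\|.
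$$
The episode is drawn uniformly, so $M_t$ has conditional mean zero. Also, $|M_t|$ is at most a constant times $\bar\alpha_t\le1$. If we stop when $\sum\bar\alpha_t^2$ first exceeds a given integer, the martingale $\sum M_t$ is bounded in $L^2$. Taking the union over integers shows that $\sum M_t$ converges almost surely.

Let $R_t=\sum_{i\ge t}M_i$, which tends to zero, and let $F_t=E_t(x)+R_t$. Then
$$
F_{t+1}=(1-\bar\alpha_t)F_t+\bar\alpha_t(G_t+R_t).
$$
Since $\sum\bar\alpha_t=\infty$, we get $\limsup|E_t(x)|\le\limsup|G_t|\le\gamma\limsup\|E_t\|$. Maximizing over $x$ proves the lemma. ∎

**Preliminaries.** Iterate (5) from zero. Since $\xi$ has conditional mean zero, the iterates are nonnegative. They are continuous and nondecreasing in $\beta$, and converge uniformly on $[0,1]$. So $U^\pm_\beta$ has the same three properties, and (6) holds exactly for $\beta\in[0,\beta^*]$.

Now take $Q=Q^*$ in (7), so that $\delta_k=\xi_k:=\xi(x_k,r_k,s_{k+1})$. Let $\theta(s,a)=\mathbf 1\{a=\pi^*(s)\}$. If $\theta(x)=0$, then $c(x)=-\Delta(x)$. If $\theta(s,a)=1$, then $c(s,a)=\min_{a'\neq a}\Delta(s,a')\ge0$. Therefore
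$$
e_k=\xi_k+\gamma\beta\,\theta(x_{k+1})e_{k+1}+\gamma\,\psi_{x_{k+1}}(\beta e_{k+1}),\tag{8}
$$
where
$$
\psi_x(v)=\begin{cases}(v-\Delta(x))^+&\text{if }\theta(x)=0,\\ (-v-c(x))^+&\text{if }\theta(x)=1.\end{cases}
$$
Condition (6) says precisely that $\psi_x$ vanishes on $[-\beta U^-_\beta(x),\,\beta U^+_\beta(x)]$ for every $x\in\mathcal S'\times\mathcal A$.

**Part (a).** Let $\beta\le\beta^*$. We claim that $-U^-_\beta(x_k)\le e_k\le U^+_\beta(x_k)$. This holds at $k=T$. If it holds at $k+1$, the $\psi$ term in (8) vanishes, and (5) together with $U_\beta^\pm\ge0$ gives the claim at $k$. Thus all $\psi$ terms vanish, and
$$
e_k=\sum_{i=k}^T(\gamma\beta)^{i-k}\,\theta(x_{k+1})\cdots\theta(x_i)\,\xi_i.\tag{9}
$$

Fix $x$ and number all environment transitions consecutively. Define
$$
z_i=\mathbf 1\{x_i=x\}+\gamma\beta\,\theta(x_i)z_{i-1},
$$
omitting the second term at the start of an episode. Then $0\le z_i\le h$, and $z_i$ is known before the $i$-th outcome is drawn. Put $A_I=\sum_{i\le I}z_i$. If the memory consists of the first $I$ transitions, (9) gives
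$$
N(x)\langle e_k\rangle_x=\sum_{i\le I}z_i\xi_i,\qquad N(x)\le A_I\le hN(x).
$$
The martingale $\sum_i z_i\xi_i/(1+A_i)$ is bounded in $L^2$, because $|\xi_i|\le2h$ and
$$
\sum_i \frac{z_i^2}{(1+A_i)^2}\le h\sum_i\frac{A_i-A_{i-1}}{(1+A_i)^2}\le h.
$$
By Kronecker's lemma, $\sum_{i\le I}z_i\xi_i=o(A_I)$ almost surely. Hence $H_tQ^*\to Q^*$, and Lemma 2 applies.

In a deterministic MDP, $e_k=0$, so $M_t=0$ in Lemma 2. In that case neither uniform replay nor square-summable steps are needed.

**Part (b).** Let $\mathbb E_x$ refer to an episode that starts at $x$ and follows $\mu$. Put $H^\mu Q(x)=\mathbb E_x\,y_1(Q)$, and let $Q^{\beta,\mu}$ be the fixed point of $H^\mu$.

Let $\nu(x)\in(0,\infty)$ be the expected number of visits to $x$ per episode. The Markov property gives
$$
\mathbb E\sum_k\mathbf 1\{x_k=x\}\,y_k(Q)=\nu(x)H^\mu Q(x).
$$
By the strong law, $H_tQ\to H^\mu Q$ for each fixed $Q$. Lemma 2 now yields $Q_t\to Q^{\beta,\mu}$.

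Put $\bar e=H^\mu Q^*-Q^*$, and let $P^\mu$ be the substochastic transition matrix on pairs. Taking expectations in (8),
$$
\bar e(x)=\gamma\sum_{x'}P^\mu(x,x')\Big[\beta\theta(x')\bar e(x')+\mathbb E_{x'}\psi_{x'}(\beta e_1)\Big].\tag{10}
$$
Since $\psi\ge0$, we have $\|(-\bar e)^+\|\le\gamma\|(-\bar e)^+\|$, so $\bar e\ge0$. Monotonicity then gives $Q^{\beta,\mu}\ge Q^*$.

Suppose that $Q^{\beta,\mu}=Q^*$, so that $\bar e=0$. Because $\mu>0$, (10) forces $\psi_x(\beta e_1)=0$ almost surely from every starting pair $x\in\mathcal S'\times\mathcal A$. By the Markov property, all $\psi$ terms in (8) vanish almost surely. Hence (9) holds.

Fix a sign, an integer $K$ and $\epsilon>0$. Consider the first $K$ transitions, or the whole episode if it ends sooner. With positive probability, all their actions after the first follow $\pi^*$, and each outcome has the same next state as a maximizer in (5) and a reward within $\epsilon$ of it. On this event, comparing (9) with the unrolled equation (5) gives
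$$
\pm e_1\ge U_\beta^\pm(x)-h\epsilon-4h^2\gamma^K.
$$
So the essential supremum of $\pm e_1$ is at least $U^\pm_\beta(x)$. Together with $\psi_x(\beta e_1)=0$, this implies (6), contradicting $\beta>\beta^*$. ∎

## Appendix C  Proof of Theorem 2

Fix a memory and an anchor $Z$. Write $b=\|B-Z\|$, $Q_0=Z$ and $Q_j=H_ZQ_{j-1}$. Note that $p(Z)\le b$. With compensated rewards, the temporal-difference error of a table $Q$ is
$$
\delta_k=(B-Q)(x_k)+\gamma(V_Q-V_Z)(s_{k+1}),\qquad\langle\delta_k\rangle_x=(\hat{\mathcal T}Q-Q)(x).\tag{11}
$$

**Lemma 3.** *For all $j\ge1$,*
$$
Z-hb\ \le\ Q_j\ \le\ B+\gamma h\,p(Z)\ \le\ Z+h\,p(Z).
$$

*Proof.* The last inequality follows from $B\le Z+p(Z)$ and $1+\gamma h=h$.

Let $v=h\,p(Z)$. At the table $Z+v$, (11) gives $\delta_k\le(B-Z)(x_k)-(1-\gamma)v\le0$. By Lemma 1(ii), $e_k\le\delta_k$. Hence
$$
H_Z(Z+v)\le B+\gamma v\le Z+v.
$$
At the table $Z-hb$, all $\delta_k$ are nonnegative, so $H_Z(Z-hb)\ge Z-hb$. Since $Z-hb\le Q_0\le Z+v$, the lemma follows by monotonicity and induction. ∎

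We measure progress by
$$
\Phi(Q)=\|(Q-\hat Q)^+\|+h\,p(Q).
$$
The lifted table $\bar Q=Q+h\,p(Q)$ satisfies $\hat{\mathcal T}\bar Q\le\hat{\mathcal T}Q+\gamma h\,p(Q)\le\bar Q$. Thus $p(\bar Q)=0$ and $\hat Q\le\bar Q$, and the lift does not increase $\Phi$. Using also $\|\hat{\mathcal T}Q-Q\|\le2\|Q-\hat Q\|$, we get
$$
\|Q-\hat Q\|\le\Phi(Q)\le3h\|Q-\hat Q\|.\tag{12}
$$

**Part (a).** Suppose that the test succeeds at $Q_j$. By Lemma 3,
$$
\|(Q_j-\hat Q)^+\|\le\gamma\|(Z-\hat Q)^+\|+\gamma h\,p(Z)=\gamma\Phi(Z).
$$
The test and the bound $b\le2\Phi(Z)$ give $h\,p(Q_j)\le\Phi(Z)/(2h)$.

If the fallback is executed instead, the new table is $B=\hat{\mathcal T}Z$. Then $\Phi(B)\le\gamma\Phi(Z)$, by applying $\hat{\mathcal T}Q-\hat{\mathcal T}Q'\le\gamma\|(Q-Q')^+\|$ to both terms of $\Phi$.

In either case,
$$
\Phi(Z_{m+1})\le\Big(1-\frac1{2h}\Big)\Phi(Z_m).\tag{13}
$$
Combining (12) and (13) proves (a).

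**Part (b).** Under any behavior, we may generate the successive outcomes at each pair from an i.i.d. sequence drawn in advance. By the strong law, there are almost surely numbers $\epsilon_m\to0$ such that the operator of phase $m$ satisfies
$$
\|\hat{\mathcal T}_mQ-\mathcal TQ\|\le\epsilon_m(1+\|Q\|)\quad\text{for all }Q.
$$
In particular, its fixed point is within $h(1+h)\epsilon_m$ of $Q^*$.

Let $\Phi_m$ be the function $\Phi$ of phase $m$, and define $\Phi_*$ in the same way from $\mathcal T$ and $Q^*$. As in (12), $\|Q-Q^*\|\le\Phi_*(Q)$. It follows that
$$
|\Phi_m(Q)-\Phi_*(Q)|\le4h^2\epsilon_m\big(1+\Phi_*(Q)\big).
$$
Inequality (13) for $\Phi_m$ therefore gives
$$
\Phi_*(Z_{m+1})\le\Big(1-\frac1{2h}+o(1)\Big)\Phi_*(Z_m)+o(1).
$$
Hence $Z_m\to Q^*$. By Lemma 3, the intermediate tables converge as well.

**Part (c).** We adapt the total-variance argument of [18] to adaptively collected samples. Let $\sigma^2(x)$ be the variance of $\xi$ at $x$, and put $\iota_j=\ln(8|\mathcal X|j^2/\zeta)>2$. Consider the first $j$ outcomes at $x$.

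- By Bernstein's inequality, the average of $\xi$ is at most $\sigma(x)\sqrt{2\iota_j/j}+4h\iota_j/(3j)$ in absolute value, except with probability $2e^{-\iota_j}$.
- By Hoeffding's inequality and a union bound over subsets of $\mathcal S\cup\{\bot\}$, the empirical next-state law has $L^1$ error at most $2\sqrt{|\mathcal S|\iota_j/j}$, except with probability $e^{-\iota_j}$.

These probabilities sum to less than $\zeta$ over all $x$ and $j$. Assume that none of the exceptions occurs. Since $\iota_j/j$ is decreasing and $N\ge16h^2|\mathcal S|\iota$, the residual $g=\hat Q-\mathcal T\hat Q=\hat{\mathcal T}\hat Q-\mathcal T\hat Q$ satisfies
$$
|g|\le\sigma\sqrt{\frac{2\iota}N}+\frac{4h\iota}{3N}+\frac{\|\hat Q-Q^*\|}{2h}.\tag{14}
$$
Let $\pi(s)$ maximize $|\hat Q-Q^*|(s,\cdot)$. Then $|\hat Q-Q^*|\le|g|+\gamma P^\pi|\hat Q-Q^*|$, so
$$
|\hat Q-Q^*|\le(I-\gamma P^\pi)^{-1}|g|.
$$

We have $|r|\le1$, $\|Q^*\|\le h$ and $V^*(s)^2\le Q^*(s,a)^2+2h\Delta(s,a)$. Expanding the variance therefore gives, entrywise,
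$$
\sigma^2\le2h+\gamma P^\pi(Q^*)^2-(Q^*)^2+2h\gamma P^\pi\Delta.
$$
Moreover, $(I-\gamma P^\pi)^{-1}\gamma P^\pi\Delta=Q^*-Q^\pi\le2h$, where $Q^\pi$ is the value of $\pi$. Hence $(I-\gamma P^\pi)^{-1}\sigma^2\le6h^2$. By Cauchy–Schwarz, $(I-\gamma P^\pi)^{-1}\sigma\le\sqrt{6h^3}$.

Substituting (14) and absorbing its last term,
$$
\|\hat Q-Q^*\|\le2\sqrt{\frac{12h^3\iota}N}+\frac{8h^2\iota}{3N}\le8\sqrt{\frac{h^3\iota}N}.
$$
The last step uses $\sqrt{\iota/N}\le1/(4h)$. ∎

## Appendix D  Proof of Theorem 3

In a finite memory, the average continuation after a pair depends on how that pair was reached. We first quantify this dependence.

**Definition 1 (Defect of a memory).** Let $\omega=(f,g,c)\in[-1,1]^{\mathcal X}\times[-1,1]^{\mathcal S}\times\mathbb R^{\mathcal X}$, with $g(\bot)=0$. Let $e^\omega_k$ solve (7) with these margins $c$ and with $\delta_k=f(x_k)+g(s_{k+1})$. Put $\bar e^\omega(x)=\langle e^\omega_k\rangle_x$. The *defect* is
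$$
\chi=\sup_\omega\max_x\sum_{x'}\Big|\Big\langle\mathbf 1\{x_{k+1}=x'\}\big(e^\omega_{k+1}-\bar e^\omega(x')\big)\Big\rangle_x\Big|.
$$

**Lemma 4.** *In the notation of Appendix C, for every anchor $Z$ and every $j\ge1$,*
$$
p(Q_j)\le\gamma^jh\,p(Z)+2hb\chi.
$$

*Proof.* If $b=0$, then $Q_j=Z$ by Lemma 3 and $p(Q_j)=0$. Assume $b>0$. Write $Q=Q_{j-1}$, $Q'=Q_j$, $\bar e=Q'-Q$ and $w=\|\bar e^+\|$. Let $e_k$ and $c$ be the quantities in (7) for $Q$ with compensated rewards, so that $\bar e(x)=\langle e_k\rangle_x$.

By Lemma 3, $\|Q-Z\|\le hb$ and $\|B-Q\|\le2hb$. So
$$
\omega=\frac1{2hb}\big(B-Q,\ \gamma(V_Q-V_Z),\ c\big)
$$
is admissible in Definition 1. By (11) and positive homogeneity, $e_k=2hb\,e_k^\omega$.

For each $x'$, choose a subgradient $\lambda(x')\in[0,1]$ of $\phi_{c(x')}$ at $\beta\bar e(x')$. Whenever $x_{k+1}=x'$,
$$
\phi_{c(x')}(\beta e_{k+1})\ge\phi_{c(x')}(\beta\bar e(x'))+\beta\lambda(x')\big(e_{k+1}-\bar e(x')\big).
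$$
Averaging (7), and using (11) and Definition 1, we obtain
$$
Q'(x)\ge\hat{\mathcal T}Q(x)+\gamma\big\langle\phi_{c(x_{k+1})}(\beta\bar e(x_{k+1}))\big\rangle_x-2hb\chi.\tag{15}
$$

Both $Q+\beta\bar e$ and $Q$ are at least $Q'-w$. Thus, for $x'=(s',a')$,
$$
V_Q(s')+\phi_{c(x')}(\beta\bar e(x'))=\max\Big\{Q(x')+\beta\bar e(x'),\ \max_{a\ne a'}Q(s',a)\Big\}\ge V_{Q'}(s')-w.
$$
Inserting this in (15) gives $Q'\ge\hat{\mathcal T}Q'-\gamma w-2hb\chi$.

Finally, Lemmas 1(i) and 3 give $w\le\gamma^{j-1}\|(Q_1-Z)^+\|\le\gamma^{j-1}h\,p(Z)$. ∎

**Lemma 5.** *Under the assumptions of Theorem 3(b), with probability at least $1-\zeta$, every pair is stored and $\chi\le1/(16h^3)$. Under those of Theorem 3(c), almost surely the same holds for all sufficiently large memories.*

*Proof.* By Lemma 1(ii), $|e_k^\omega|\le2h$. Clipping $c$ to $[-2h,2h]$ does not change $\phi_c$ on $[-2h,2h]$. We may therefore restrict $\omega$ to a box of dimension at most $3|\mathcal X|$, with sides of length at most $4h$. Backward induction in (7) gives $|e_k^\omega-e_k^{\omega'}|\le3h\|\omega-\omega'\|$.

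Let $m^\omega(x)=\mathbb E_xe_1^\omega$. For one episode of length $T$, define
$$
W^\omega_{x'}=\sum_{k\le T}\mathbf 1\{x_k=x'\}\big(e_k^\omega-m^\omega(x')\big),
$$
$$
W^\omega_{x,x'}=\sum_{k<T}\mathbf 1\{x_k=x,\ x_{k+1}=x'\}\big(e_{k+1}^\omega-m^\omega(x')\big).
$$
Under $\mu$, these variables have mean zero by the Markov property. They are bounded by $4hT$ and are $6hT$-Lipschitz in $\omega$.

Put $\eta=\nu/(64|\mathcal X|h^3)$, and let a bar denote the average over the $n$ episodes. It suffices to show that
$$
|\bar W^\omega_{x'}|\le\eta,\qquad|\bar W^\omega_{x,x'}|\le\eta,\qquad N(x)\ge n\nu/2\qquad\text{for all }\omega,x,x'.\tag{16}
$$
Indeed, let $N(x,x')\le N(x')$ count the consecutive occurrences of $x,x'$. The summand in Definition 1 equals
$$
\frac n{N(x)}\Big|\bar W^\omega_{x,x'}-\frac{N(x,x')}{N(x')}\bar W^\omega_{x'}\Big|\le\frac{4\eta}\nu .
$$
Summing over $x'$ gives $\chi\le1/(16h^3)$.

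To prove (16), we use Bernstein's inequality in the following form [19, Section 2.8]. If i.i.d. centered variables satisfy $\mathbb Ee^{|X|/K}\le2$, then for $0<t\le K$ their average exceeds $t$ in absolute value with probability at most $2e^{-c_0nt^2/K^2}$, where $c_0>0$ is universal.

Markov's inequality and the Markov property give $\mathbb P(T>j\lceil2\ell\rceil)\le2^{-j}$. We may thus take $K$ of order $\ell$ for the centered length and visit counts, and of order $h\ell$ for the variables $W$. Note that $\eta\le\nu\le\ell$.

Choose a net of the box with mesh $\eta/(24h\ell)$ and at most $(C_1h^2\ell/\eta)^{3|\mathcal X|}$ points, where $C_1$ is universal. For $n$ as in Theorem 3(b), a union bound shows that the following hold together with probability at least $1-\zeta$:

- $\bar T\le2\ell$;
- $N(x)\ge n\nu/2$ for all $x$;
- all averages $\bar W$ at net points are at most $\eta/2$ in absolute value.

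Moving from a net point to an arbitrary $\omega$ changes $\bar W$ by at most $6h\cdot2\ell\cdot\eta/(24h\ell)=\eta/2$. This proves (16).

For the second assertion, the episodes played with $\mu$ form an i.i.d. sequence, since each policy is chosen before its episode. Apply the argument above to this sequence, with $\eta/2$ in place of $\eta$ and $\zeta=n^{-2}$, and use the Borel–Cantelli lemma. The finitely many other episodes add a bounded amount to each sum, uniformly in $\omega$. Also, $N(x)/n\to\nu(x)\ge\nu$. Hence (16) holds eventually. ∎

**Proof of Theorem 3.** The choice of $J$ ensures $\gamma^J\le1/(8h^3)$.

(a) In a deterministic MDP, $H_Z=H$ and $\hat{\mathcal T}=\mathcal T$. Moreover, $HQ^*=Q^*$ by (9). Since $\|Z-Q^*\|\le hb$,
$$
p(Q_J)\le2\|Q_J-Q^*\|\le2\gamma^Jhb\le\frac b{4h^2}.
$$
So the test succeeds by sweep $J$.

(b) On the event of Lemma 5, Lemma 4 gives, for every anchor,
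$$
p(Q_J)\le\frac b{8h^2}+\frac b{8h^2}=\frac b{4h^2}.
$$
So the fallback is not reached. A lifted anchor has $p(Z)=0$, and then the test already succeeds at $j=1$. By Theorem 2(a), $J+\lceil2h\ln(3h/\epsilon)\rceil$ sweeps suffice.

(c) By Lemmas 4 and 5, almost surely the test succeeds in all but finitely many phases. From then on, deleting the fallback has no effect. The proof of Theorem 2(b) is pathwise and allows any starting table, so it applies from that phase onward. ∎

## Appendix E  Propagation with an infinite memory

**Proof of Proposition 1.** For $k<T$, the maximum in (1) is at least the entry belonging to $\pi^*(s_{k+1})$. Therefore
$$
y_k\ge r^Z_k+\gamma\Big[Q\big(s_{k+1},\pi^*(s_{k+1})\big)+\beta\,\theta(x_{k+1})e_{k+1}\Big].\tag{17}
$$
Put $D=Q^*-Q$, $D'=Q^*-H_Z^\mu Q$ and $\mu_s=\mu(\pi^*(s)\mid s)$. Compensation preserves mean rewards, so taking expectations gives
$$
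D'(x)\le\gamma\sum_{s\in\mathcal S}P(s\mid x)\Big[(1-\beta\mu_s)D(s,\pi^*(s))+\beta\mu_sD'(s,\pi^*(s))\Big].\tag{18}
$$
Let $w=\|D^+\|$ and $w'=\|(D')^+\|$. First, (18) gives $w'\le\gamma\max\{w,w'\}$, and so $w'\le w$. Using (18) again,
$$
w'\le\gamma(1-\beta\mu_*)w+\gamma\beta\mu_*w',
$$
which is $w'\le\kappa w$.

For the second claim, let $\rho=\Delta_{\min}/(6h)$. By (11) with $B=\mathcal TZ$, we have $|\delta_k|\le4\rho$, and hence $|e_k|\le4h\rho$. In the table $Q$, the optimal action leads every other action by at least $\Delta_{\min}-2\rho\ge4h\rho$. So (17) and (18) are equalities, and the same argument applies to $-D$ and $-D'$. ∎

**A poor anchor can amplify the error.** Take two states $s_\pm$, two identical actions and zero rewards, so that $Q^*=0$. Each transition terminates with probability $1-\gamma$, and otherwise moves to a uniformly random state. Let $Z=\pm1$ at $s_\pm$. Then $\mathcal TZ=0$ and $r_k^Z=-\gamma V_Z(s_{k+1})$.

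The law of the target does not depend on the starting pair, so the fixed point of $H_Z^\mu$ is a constant table $q$. At this table, $c=0$ and $\mathbb Ee_1=0$. Taking expectations in (7) gives
$$
(1-\gamma^2)\,q=\gamma^2\beta\,\mathbb Ee_1^+ .
$$
Given that the first transition does not terminate, $e_1$ is a symmetric term $\pm\gamma$ plus an independent variable. Hence $\mathbb Ee_1^+=\tfrac12\mathbb E|e_1|\ge\gamma^2/2$. We conclude that $q\ge\beta\gamma^4h/4$, although $\|Z-Q^*\|=1$.
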